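\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\begin{document}

\title{The output length needed to certify high entropy\\ of a finite-state random number generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing a binary generator about which it is known only that it has at most $S$ hidden states. For every fixed $3/4\le h<1$ we prove that the least output length at which a test can certify $h$ bits of entropy per output bit is
$S^{(3+h)/(4-2h)+o(1)}$ as $S\to\infty$. No stationarity or mixing is assumed. The upper bound is attained by a battery of three tests, two of which search exhaustively over dictionaries. The lower bound holds for all tests. For $h\le 1/2$ the exponent is $1$, and for $1/2<h<3/4$ we give bounds that do not meet. Under the noisy XOR conjecture, the optimal exponent for polynomial-time tests is $\max\{1,1/(2-2h)\}$ for every $0<h<1$.
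\end{abstract}

\textbf{keywords:} random number generator, battery of tests, hidden Markov process, entropy, sample complexity, dictionary, two-faced process.

\section{Introduction}

A random number generator (RNG) is usually approved after its output has passed a battery of statistical tests \cite{testu01,nist}. Ryabko \cite{r24} proposed to choose the tests by proving theorems about them instead of trying them on known generators. He compared tests by the Hausdorff dimension of the set of infinite sequences that one accepts and another rejects, and on this basis recommended Markov tests of several orders and dictionary tests.

This leaves two questions that a designer of a battery has to answer. How long must the tested sequence be, and when is a battery so good that no further test can improve it? We study them for generators with at most $S$ internal states, that is, for binary hidden Markov processes. The defect to be found is an entropy of at most $h<1$ per output bit. (For a stationary ergodic generator the entropy is also the Hausdorff dimension of its typical sequences \cite{bill}.) Let $N(S,h)$ be the least length at which one test finds this defect in all such generators; the exact definition is in the next part.

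Known methods give the following. Trivially $N(S,h)>S$. The standard analysis of dictionary and Markov codes bounds their redundancy by about $\log S/\log n$ per bit \cite{zl,sklv}, which gives the length $S^{1/(1-h)+o(1)}$. A universal code for hidden Markov processes has pointwise redundancy $O(S^2\log n)$ \cite[Proposition 3]{hjw}, so $N(S,h)\le S^{2+o(1)}$. The papers \cite{sklv,hjw} are the closest earlier work, but their lower bounds concern prediction. Testing has been studied for chains with visible states \cite{wk} and for two hidden states and a large alphabet \cite{hkkv}.

Our main result, which follows from Theorems 1 and 2, is that
\begin{equation}\label{main}
\lim_{S\to\infty}\frac{\log N(S,h)}{\log S}=\frac{3+h}{4-2h}\qquad\text{for } \frac34\le h<1 .
\end{equation}
Thus in this range three tests form a battery whose exponent cannot be improved, even by adding the test based on Kolmogorov complexity.

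For $h\le1/2$ the limit is $1$. For $1/2<h<3/4$ we do not determine it. There the lower and upper limits lie between $(3-2h)/(4-4h)$ and $(3+h)/(4-2h)$, and are strictly below $1/(2-2h)$.

Only one of the three tests, the search for a long repeated word, is fast. It achieves the exponent $\max\{1,1/(2-2h)\}$. Theorem 3 shows that no polynomial-time test has a smaller exponent if the noisy XOR conjecture holds.

The second part contains definitions. The third part describes the battery, the fourth constructs generators that pass every test, and the fifth deals with fast tests. A short conclusion follows. Two lemmas are proved in the Appendix.

\section{Definitions and preliminaries}

\subsubsection*{Generators}
Logarithms are binary, and $z^+=\max\{z,0\}$. A generator with $S$ states consists of an initial distribution on $\{1,\dots,S\}$ and, for each state, an arbitrary distribution of the pair (output bit, next state). The tester sees only the output. We write $\mu(x)$ for the probability that the output begins with the word $x$, and $\mu_y(x)$ for this probability when the generator starts in state $y$.

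\subsubsection*{Tests and certification}
Fix a significance level $\alpha\in(0,1/2)$. A test on $n$ bits is given by the set $C\subset\{0,1\}^n$ of words it accepts. A battery accepts a word if all its tests do. A test \emph{certifies entropy $h$} for $S$ states if $|C|\ge(1-\alpha)2^n$ and
\begin{equation}\label{cert}
\mu\{x\in C:\ \mu(x)\ge 2^{-hn}\}\le\alpha
\end{equation}
for every generator with at most $S$ states. Let $N(S,h)$ be the least $n$ for which such a test exists. Any word of length $n\le S$ is the output of a deterministic generator with $S$ states, so $N(S,h)>S$.

Condition (\ref{cert}) refers to the information in the word actually produced, so it makes sense without ergodicity or mixing. One could ask only for power $1-\alpha$ against generators all of whose possible outputs satisfy $\mu(x)\ge2^{-hn}$. Our lower bound uses only such generators, so (\ref{main}) also holds for this weaker requirement.

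\subsubsection*{A concentration inequality}
Consider a sequence of events adapted to a filtration. Let $\xi_i$ count those among the first $i$ that occur, and let $\pi_i$ be the sum of the conditional probabilities of the first $i$, each given its past. Both $e^{\pi_i/2-\xi_i}$ and $e^{\xi_i/2-\pi_i}$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-z}$,
\begin{equation}\label{conc}
\xi_i\ge\pi_i/2-z\quad\text{and}\quad\pi_i\ge\xi_i/2-z\qquad\text{for all } i.
\end{equation}

\subsubsection*{Scale}
Throughout, $W=2^s$, and $s\to\infty$ through the multiples of a fixed integer, chosen so that all block lengths are integers. Implied constants may depend on the fixed parameters, but not on the generator.

\section{A battery of three tests}

Fix $a>0$, $0<\varepsilon<1$, a rational $0<\tau\le\varepsilon/6$ and a large integer $Q$. Put
$$S=\lfloor W^{1-\varepsilon}\rfloor,\quad n=\lfloor W^{1+a}\rfloor,\quad L=Q\tau,\quad F=Ls,\quad m=\lfloor n/F\rfloor .$$
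Cut the tested word into $m$ \emph{frames} of $F$ bits, and each frame into $Q$ \emph{blocks} of $\tau s$ bits. A \emph{window} is a run of consecutive block positions of a frame.

An \emph{arc} is a triple $(y,w,y')$, where $y,y'\in\{1,\dots,S\}$ and $w$ is a block. A \emph{dictionary} assigns a set of arcs to each position of some window. Its size is the total number of these arcs. A path takes one arc at each position, each arc starting where the preceding one ends. Let $U_1$ be the set of words spelled by the paths.

In a dictionary \emph{with a gap}, one position is given a set $Y$ of states instead. All arcs starting in $Y$ are allowed there, and they do not count towards the size. Let $U_2$ be the set of ordered pairs of words spelled by two paths that use the same arc in the gap. For $k=1,2$ let $\phi_k$ be the fraction of all $k$-tuples of words of the window's length that belong to $U_k$.

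The battery consists of the following tests.
\begin{itemize}
\item $T_0$ rejects if some word of length $\ell^*=\lceil2\log n+\varepsilon s/2\rceil$ occurs twice.
\item $T_k$, $k=1,2$, rejects if for some integer $R\ge S$ there is a dictionary (with a gap if $k=2$) of size at most $R/s^2$ such that $m^k\phi_k\le R/s$ and there are $R$ disjoint $k$-tuples of frames whose contents in the window belong to $U_k$.
\end{itemize}
The test $T_0$ is a collision test, as in \cite{pan}. Its statistic, the longest repeated substring, is also used in \cite{nist}. For $a<1$ define
$$\kappa(a)=\max\Big\{\frac{1+4a}{2(1-a)},\ 1+2a+\frac{a^2}{1-a}\Big\}.$$

{\bf Theorem 1.} {\it Let $0<h<1$. For a sufficiently large $Q$ and all large $s$ the following holds.

i) If $h/(1-h)<1+2a$, then $T_0$ certifies entropy $h$ for $S$ states.

ii) If $a<1$ and $h/(1-h)<\kappa(a)$, then the battery $T_0,T_1,T_2$ does so.}

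\smallskip
The proof has three ingredients. The first replaces the hidden path, which may carry much more entropy than the output, by a path that carries almost no more. The second is a birthday bound for dependent frames. The third shows that a path of low entropy cannot distribute that entropy so as to escape all three tests.

The first lemma uses random lists in the manner of the rejection sampling of \cite{hjmr}.

{\bf Lemma 1.} {\it For large $s$ and any generator with $S$ states, each state can be given a list of arcs starting at it, with the following property. Every frame $x$ with $\mu_y(x)\ge2^{-F}$ is spelled by a path from $y$ whose arcs have list positions $J_1,\dots,J_Q$ with $J_1\cdots J_Q\le s^{3Q}/\mu_y(x)$.}

{\it Proof.} Draw the arcs in the list of $y$ independently, each by running the generator from $y$ for one block. Fix $y$ and a word $x=wx'$ of at most $Q$ blocks, with first block $w$ and $\mu_y(x)\ge2^{-2F}$. For a random arc $(y,w',y')$ put
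$$Z=\mathbf 1\{w'=w\}\,\mu_{y'}(x')/\mu_y(x).$$
Then $Z\le2^{2F}$ and $1=EZ\le\frac12+\sum_{i=-1}^{2F}2^{i+1}P(Z\ge2^i)$. Hence $P(Z\ge2^i)\ge2^{-i}/(8F+8)$ for some $i\ge-1$. Except with probability $e^{-\Omega(s^2)}$, one of the first $\lfloor 2^is^3\rfloor$ arcs has $Z\ge2^i$. This arc spells $w$, and its position $J$ satisfies
$$J\le s^3\mu_{y'}(x')/\mu_y(x).$$
There are only $2^{O(s)}$ pairs $(y,x)$, so some choice of lists works for all of them.

Now apply this to a frame, block by block. Since $J\ge1$, the probability of the remaining word stays at least $2^{-F}s^{-3Q}\ge2^{-2F}$. The product of the $Q$ inequalities telescopes. \hfill$\square$

\smallskip
A \emph{key function} is a partial function of a frame and of the generator's state at the start of that frame.

{\bf Lemma 2.} {\it Fix a constant $C$, a generator with $S$ states, and a key function with at most $M\le m^2W^{-\varepsilon/4}$ values. With probability $1-O(1/W)$ the following holds. If at least $m/s^C$ frames have a key, then there are at least $\min\{m,m^2/M\}/s^{O(1)}$ disjoint pairs of frames with equal keys.}

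\smallskip
{\bf Lemma 3.} {\it Let $0<a<1$ and $c=1-a$. Let finitely many masses $b_j\ge0$ be placed at distinct points of $(0,L)$. For an open interval $I\subset(0,L)$ let $b(I)$ be its total mass and $r(I)=|I|-b(I)$. Suppose that for every such $I$:

(A) if $r(I)\ge1$, then $b(I)\ge1+2a$;

(B) if $r(I)\ge1$, then some mass in $I$ is at least $a$;

(C) if $r(I)\ge1+c/2$, then the two largest masses in $I$ have sum at least $2a$ (a missing mass counts as $0$).

\noindent Then $\sum_j b_j\ge\kappa(a)\,(L-1-\sum_j b_j)$.}

\smallskip
Lemmas 2 and 3 are proved in the Appendix.

{\it Proof of Theorem 1.} For a uniform word, $T_0$ rejects with probability at most $n^22^{-\ell^*}\le W^{-\varepsilon/2}$. For given $R$ the test $T_k$ has at most $2^{S+O(R/s)}$ dictionaries to try. Each leads to rejection with probability at most $(m^k\phi_k)^R/R!\le(e/s)^R$. Summing over $R\ge S$ shows that the level of the battery tends to $0$.

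Now fix a generator and lists as in Lemma 1. Fix also one path for each pair $(y,x)$ covered by that lemma. Choose $h'\in(h,1)$ that still satisfies the hypothesis of the theorem. Let $X_i$ be the $i$th frame and $y_i$ the true state at its start. Summing first over the states gives
$$E\Big[\mu(X_1\cdots X_m)\Big/\prod_i\mu_{y_i}(X_i)\Big]\le1 .$$
So, outside an event of probability $1/W$, an output $x$ with $\mu(x)\ge2^{-hn}$ satisfies $-\sum_i\log\mu_{y_i}(X_i)\le hn+s$. Then $\Omega(m)$ frames have $\mu_{y_i}(X_i)\ge2^{-h'F}$.

Define the \emph{profile} $(b_1,\dots,b_Q)$ of such a frame by letting $W^{b_j}$ be the least power of two not less than $J_j$. By Lemma 1,
\begin{equation}\label{mass}
\sum_jb_j\le h'L+o(1).
\end{equation}
There are $s^{O(1)}$ profiles, so $m/s^{O(1)}$ frames have the same one. Every key function used below belongs to a family of $s^{O(1)}$ functions determined by the generator. We may therefore assume that the conclusion of Lemma 2 holds for all of them.

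Place the mass $b_j$ at $(j-\frac12)\tau$. In case ii), (\ref{mass}) and Lemma 3 show that for large $L$ some interval $I$ violates (A), (B) or (C). In case i) we have $h'(2+2a)<1+2a$. For large $L$, averaging gives an interval of length $2+2a$ and mass less than $1+2a$, and it violates (A).

The masses in $I$ determine a window. Let $\ell s$ be its length in bits and $A=b(I)$, so that $\ell\ge A+r(I)-\tau$. Form the dictionary that has at position $j$ the first $W^{b_j}$ arcs of every list. It spells at most $SW^A$ words, among them the window of every frame with our profile.

{\it Suppose (A) fails.} Shorten the window, or extend it inside the frame, to $\ell^*$ bits. Use these bits as the key of a frame with our profile. Since $A<1+2a$ and $\ell\ge A+1-\tau$, the number of keys is at most
$$SW^A\max\{1,2^{\ell^*}W^{-\ell}\}=O(W^{2+2a-\varepsilon/3}).$$
By Lemma 2 a key is repeated, and $T_0$ rejects.

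{\it Suppose (B) fails.} The dictionary has size at most $QSW^a$, and $\phi_1\le SW^{A-\ell}\le W^{\tau-\varepsilon}$. Hence $T_1$ rejects with $R=m/s^{O(1)}$.

{\it Suppose (B) holds and (C) fails.} Let $b\ge a$ be the largest mass in $I$. Then $b<2a$, and all other masses in $I$ are less than $2a-b$. Let $A_-$ and $A_+$ be the total masses in $I$ before and after $b$.

Consider the part of the window before $b$. Let $\Lambda(y)$ be the number of choices of a starting state and of list positions for this part that lead to $y$. Then $\sum_y\Lambda(y)=SW^{A_-}$. Group the states by the power of two $W^\lambda\ge1$ for which $W^{\lambda}\le\Lambda(y)W^{-A_-}<2W^{\lambda}$, putting smaller values into the group $\lambda=0$. There are $O(s)$ groups, and the group $Y$ with parameter $\lambda$ has $|Y|\le SW^{-\lambda}$.

For some $Y$, the paths of $m/s^{O(1)}$ frames with our profile enter the position of $b$ in a state of $Y$. They use at most $SW^{b-\lambda}$ different arcs there. If $b-\lambda\le a$, keep only these arcs at that position; then $T_1$ rejects as before.

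Otherwise make this position the gap, and use the arc in it as the key. Lemma 2 supplies
$$R=\lceil W^{1+2a-b+\lambda-\varepsilon/2}\rceil\ge S$$
disjoint pairs with equal keys, and their windows belong to $U_2$. The dictionary has size at most $QSW^{2a-b}\le R/s^2$. A pair in $U_2$ is determined by the common arc, two left parts and two right parts. Therefore
$$|U_2|\le\big(|Y|\,W^\tau S\big)\cdot4W^{2A_-+2\lambda}\cdot W^{2A_+}\le4S^2W^{\lambda+\tau+2(A-b)} .$$
As $\ell\ge A+1+c/2-\tau$, we get $\phi_2\le4W^{\lambda-2b-c-2\varepsilon+3\tau}$ and
$$m^2\phi_2/R\le4W^{a-b-3\varepsilon/2+3\tau}\le4W^{-\varepsilon}.$$
So $T_2$ rejects. In all cases the left side of (\ref{cert}) is at most $s^{O(1)}/W$. \hfill$\square$

\smallskip
{\bf Comment.} Successive admissible values of $W$ differ by a constant factor, and $\varepsilon$ is arbitrary. So part i) gives $N(S,h)\le S^{\max\{1,1/(2-2h)\}+o(1)}$. The equation $h/(1-h)=(1+4a)/(2-2a)$ has the solution $1+a=(3+h)/(4-2h)$, so part ii) gives
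\begin{equation}\label{upper}
N(S,h)\le S^{(3+h)/(4-2h)+o(1)},\qquad 1/2<h<1 .
\end{equation}
Since $\kappa$ is continuous and $\kappa(a)>1+2a$, the battery achieves an exponent strictly below $1/(2-2h)$ for every $h>1/2$.

\section{Generators that pass every test}

In a two-faced process \cite{rm,r24} each bit is a noisy parity of earlier bits, and short words look random. We replace the parity by a value that passes through a cascade of secret permutations.

Fix a rational $0<a<1$ and integers $K,Q\ge1$, and put $d=\min\{1-a,1/2\}$. The generator has a register $v$ of $ds$ bits and a register $r=(p,g)$, where $p$ has $ds$ bits and $g$ has $(1-2d)s$ bits. A frame begins with uniform values of $v$ and $r$ and consists of $Q$ rounds. In a round the generator does the following, all draws being uniform and independent.
\begin{enumerate}
\item Twice: draw a word $u$ of $as$ bits, set $v\leftarrow\pi[r,u](v)$, overwrite the first $as$ bits of $r$ by $u$, and output $u$.
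\item $K$ times: draw and output a word $w$ of $s/(2K)$ bits, set $p\leftarrow\pi[v,g,w](p)$, and then set $v\leftarrow\pi[g,w](v)$.
\item Output $v$, and exchange the contents of $v$ and $p$.
\end{enumerate}
Each use of $\pi$ within a frame has its own \emph{table}, which assigns a permutation of $\{0,1\}^{ds}$ to each value of the \emph{index} in brackets. All frames use the same tables.

A frame has $F=Q(2a+\frac12+d)s$ bits. The word $u$ can be drawn in one transition and then read out of $r$. So the generator needs to remember only its registers, the current $w$ and its place in the frame, and it has at most $FW^{1+1/(2K)}$ states.

A frame uses $s+Q(2a+\frac12)s$ random bits. Hence if
\begin{equation}\label{rate}
h>\frac{1+4a}{1+4a+2d}
\end{equation}
and $Q,s$ are large, every possible output $x$ of length $n\ge W$ has $\mu(x)\ge2^{-hn}$.

{\bf Theorem 2.} {\it Choose all permutations uniformly and independently. For every fixed $\varepsilon>0$, the distribution of the first $m\le W^{1+a-\varepsilon}$ frames, averaged over the tables, is at total variation distance $o(1)$ from the uniform distribution.}

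\smallskip
We first bound the distance from uniformity by a sum over certain sets of frames, and then show that such sets are unlikely.

For $i\ge2$, the value output in step 3 of round $i$ starts as $p$ in step 2 of round $i-1$. It passes through $K$ \emph{early} tables in that step, then two \emph{wide} tables and $K$ \emph{late} tables in round $i$. Call these tables the $i$th cascade. Its input, its indices and all earlier output of the frame do not depend on its tables.

Give each frame a second, auxiliary input to the cascade, uniform and independent of everything else. Pass it through the cascade with the same indices. Each frame now has two paths, and in each table it occupies one or two \emph{cells}, that is, pairs (index, entering value). Call a nonempty set $T$ of frames \emph{closed} if, in every table of the cascade, every frame of $T$ shares a cell with another frame of $T$. These sets are nonlinear analogues of stopping sets \cite{di}. The use of an unshared table entry to randomize a value is familiar from coupling proofs for ciphers \cite{hr}.

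{\bf Lemma 4.} {\it For fixed inputs and indices, the $\ell_1$ distance between the law of the $m$ outputs of the cascade and the uniform law is at most $\sum_{T\ne\emptyset}2^{|T|}P(T\text{ is closed})$.}

{\it Proof.} Let $z_j,z_j'$ be the true and auxiliary outputs of frame $j$. Let $\delta_z$ be the point mass at $z$ and $\mathbf u$ the uniform law on $\{0,1\}^{ds}$. Given the tables, the $z'_j$ are independent and uniform. Writing $\delta_{z_j}=\mathbf u+(\delta_{z_j}-\mathbf u)$ and expanding, we obtain
$$E\bigotimes_j\delta_{z_j}=\sum_T\Big(E\bigotimes_{j\in T}(\delta_{z_j}-\delta_{z_j'})\Big)\otimes\bigotimes_{j\notin T}\mathbf u .$$
The term $T=\emptyset$ is the uniform law.

Suppose $T\neq\emptyset$ is not closed. Take the first pair (frame $j\in T$, table) for which the cells of $j$ are shared with no other frame of $T$. Exchange the images of these cells in the table. This exchanges $z_j$ and $z_j'$. It changes neither the other outputs in $T$ nor the set of cells occupied by any frame of $T$. It is therefore a measure-preserving involution that reverses the sign of the tensor product. (If the two cells coincide, the product is zero.) Only closed configurations contribute, each with norm at most $2^{|T|}$. \hfill$\square$

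\smallskip
{\bf Lemma 5.} {\it For any fixed tables and $t\le m$, a given set of $t$ frames is closed with probability at most $(s^{O(1)}t/W^{1+a})^t$.}

{\it Proof.} Given the tables, the frames are independent and identically distributed. Put $D=W^a$ and $B=W^{1/(2K)}$.

Before each early or wide table, a path has a \emph{full state}, the contents of both registers. The full state between the wide tables is called the \emph{middle} one. Before each late table a path has a \emph{short state} $(g,v)$. All steps of the generator preserve the uniform law of the registers. Hence a full state is uniform on $W$ values, and a short state is uniform on $W^{1-d}\ge W^{1/2}$ values.

Condition on the two full states of a frame at any one place in the cascade. Its paths can then be revealed table by table, moving away from that place. Each table reveals a new independent uniform label. The label is $w$ for an early or late table, $u$ for a wide table crossed forwards, and the overwritten part of $r$ for a wide table crossed backwards. Indeed, step 2 is a bijection for fixed $w$, and step 1 maps (old registers, $u$) bijectively to (new registers, overwritten part). The same is true when both paths are carried along.

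Two paths that share a cell have the same label, and the same state on the side from which we approach the table. Thus, if each of the two states on that side is used by at most $N$ earlier frames, the conditional probability of sharing a cell with an earlier frame is at most
\begin{equation}\label{step}
2N/D\ \text{ for a wide table},\qquad 2N/B\ \text{ for any other table}.
\end{equation}

The multiplicity of a state at a given place is the number of our $t$ frames that use it. Call the state \emph{heavy} if its multiplicity exceeds $s$. For a given frame, let $\omega,\beta,\gamma$ be the numbers of wide, early and late tables in which it shares a cell with an earlier frame. Put $\chi=1$ if $\omega=\beta=0$, and $\chi=0$ otherwise. Let $N$ be the larger multiplicity of its middle states, rounded down to a power of two. Define its weight $q$ by the first line that applies:
$$
q=\frac tW\times
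\begin{cases}
N^{-1}\min\{1,N/D\}^{\omega}&\text{if it has a heavy middle state},\\
D^{-\omega}&\text{if it has a heavy full state},\\
D^{-\omega}B^{-\beta}W^{\chi/2}&\text{if it has a heavy short state},\\
D^{-\omega}B^{-\beta-\gamma}W^{\chi}&\text{otherwise}.
\end{cases}
$$
Call a frame \emph{exceptional} if it is the first user of some heavy state. There are $O(t/s)$ such frames.

The \emph{pattern} records, for each frame, whether it is exceptional, which of its states are heavy, their rounded multiplicities at the middle, and the tables in which it shares a cell with an earlier frame. There are $s^{O(t)}$ patterns, and the pattern determines the weights. Fix a pattern and expose the frames in order. We claim that a non-exceptional frame remains consistent with the pattern with conditional probability at most $s^{O(1)}q$.

In the first line, the pattern and the earlier frames identify the middle states of multiplicity at least $N$ that are already in use. There are at most $2t/N$ of them, and the frame must use one. This has probability $O(t/(NW))$. Its two middle states have multiplicities below $2N$, and we apply (\ref{step}) to the wide tables.

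In the second line, the frame must use a full state already in use, which has probability $O(t/W)$. If $\omega>0$, we take this state at the middle, where the multiplicities are at most $s$, and apply (\ref{step}).

In the last two lines with $\chi=0$, the frame again uses a full state already in use. We start from that place and apply (\ref{step}), with multiplicities at most $s$, to all tables counted in $q$. If $\chi=1$ in the third line, the frame uses a short state already in use, which has probability $O(t/W^{1/2})$. If $\chi=1$ in the fourth line, the late tables alone give the bound $s^{O(1)}B^{-\gamma}$. This proves the claim.

Every weight is at least $W^{-O(1)}$, so the exceptional frames cost a factor $W^{O(t/s)}=2^{O(t)}$. Hence each pattern has probability at most $s^{O(t)}\prod q$, the product being over the frames.

Finally, denote by primes the same quantities for the reversed order of the frames. Multiplicities do not depend on the order. In a closed set every frame has
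$$\omega+\omega'\ge2,\quad\beta+\beta'\ge K,\quad\gamma+\gamma'\ge K,\quad\chi+\chi'\le1 .$$
Since $B^K=W^{1/2}$, each of the four lines gives $qq'\le(t/(WD))^2$. So in one of the two orders $\prod q\le(t/(WD))^t$. Summing over both orders and over the patterns with this property proves the lemma. \hfill$\square$

\smallskip
{\it Proof of Theorem 2.} Reveal the output round by round, in all frames at once. The words $u,w$ are uniform and independent of what precedes them. So is the output of step 3 in the first round, since it is a bijective image of the initial $v$.

For round $i\ge2$, condition on all draws and on the tables outside the $i$th cascade, apply Lemma 4, and average. By Lemma 5, the outputs of step 3, given everything revealed earlier, have average distance from uniformity at most
$$\sum_{t=1}^m\binom mt2^t\Big(\frac{s^{O(1)}t}{W^{1+a}}\Big)^t\le\sum_{t\ge1}\Big(\frac{s^{O(1)}m}{W^{1+a}}\Big)^t=o(1).$$
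Adding these errors over the $Q$ rounds completes the proof. \hfill$\square$

\smallskip
{\bf Comment.} Let (\ref{rate}) hold. Given $S$, take the largest admissible $s$ with $FW^{1+1/(2K)}\le S$. If $S<n\le W^{1+a-\varepsilon}$, then by Theorem 2 any test of level $\alpha$ accepts one of our generators with probability at least $1-\alpha-o(1)>\alpha$. This violates (\ref{cert}). Letting $K$ grow and $\varepsilon$ decrease gives $N(S,h)\ge S^{1+a-o(1)}$. Solving (\ref{rate}) for $a$, we obtain
$$
\liminf_{S\to\infty}\frac{\log N(S,h)}{\log S}\ge
\begin{cases}(3-2h)/(4-4h),&1/2<h\le3/4,\\ (3+h)/(4-2h),&3/4\le h<1.\end{cases}
$$
Together with (\ref{upper}), this proves (\ref{main}).

\section{Effectiveness of fast tests}

We now show that, under a hardness conjecture, $T_1$ and $T_2$ cannot be replaced by fast tests. The conjecture is also called sparse learning parity with noise. It goes back to \cite{feige,alek}; see \cite{fpv} for evidence for the exponent $k/2$. Noisy parities were embedded in hidden Markov processes in \cite{sklv,hjw} to prove that prediction is hard. To obtain the exact exponent we let the parities overlap.

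{\bf Noisy XOR conjecture.} Fix $k\ge3$, $0<\eta<1/2$ and $\varepsilon>0$. Let $\sigma_1,\dots,\sigma_k:\{1,\dots,W\}\to\{0,1\}$ be independent random functions. A sample consists of independent uniform $i_1,\dots,i_k$ and the bit $\sigma_1(i_1)\oplus\dots\oplus\sigma_k(i_k)$, flipped with probability $\eta$. Circuits of size $W^{O(1)}$ distinguish $W^{k/2-\varepsilon}$ samples from uniform ones only with advantage $o(1)$.

\smallskip
{\bf Theorem 3.} {\it Assume this conjecture. Let $0<h<1$ and $\nu<\max\{1,1/(2-2h)\}$. No family of tests on $n\le S^\nu$ bits, computed by circuits of size $S^{O(1)}$, certifies entropy $h$ for all large $S$.}

{\it Proof.} Since $N(S,h)>S$, we may assume $n>S$ and $h>1/2$. Choose a rational $\delta\in(1-h,1)$ with $\nu<1/(2\delta)$, and then $k$ with $\nu(k\delta+2)<k/2-1$. Choose $\eta$ and $Q$ so that $1-\delta+H(\eta)+k/Q<h$, where $H$ is the binary entropy.

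A frame consists of blocks $X_1,\dots,X_Q$ of $s$ bits. The first $k$ blocks are uniform. For $i>k$, the block $X_i$ has $(1-\delta)s$ uniform bits and the $\delta s$ check bits
$$\sigma_{i,1}(X_{i-1})\oplus\dots\oplus\sigma_{i,k}(X_{i-k}),$$
each flipped with probability $\eta$. The $\sigma_{i,j}$ are independent random tables shared by all frames. The generator stores its place, the current block and $k$ partial sums, so $S=W^{k\delta+2}$ states suffice. By the law of large numbers, $\mu(x)\ge2^{-hn}$ with probability $1-o(1)$. A certifying test therefore distinguishes the output from uniform with advantage $1-2\alpha-o(1)$.

Let the $j$th hybrid generate the first $j$ check bits of every frame uniformly. There are $O(s)$ hybrids, so two neighbouring ones are distinguished with advantage $\Omega(1/s)$. They differ in one check bit, whose $k$ input blocks are uniform. We can insert one XOR sample into each frame and generate the rest with tables of our own. This uses at most $n\le W^{k/2-1}$ samples.

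Repeat this on $s^3$ batches of samples. Adding fresh random functions to $\sigma_1,\dots,\sigma_k$ in each batch makes the batches independent. Comparing the frequency of acceptance with a fixed threshold now gives advantage $1-o(1)$, contrary to the conjecture. \hfill$\square$

\section{Conclusion}

The results give the following guidance on batteries, asymptotically in $S$. If $n=S^\nu$ bits are tested and $3/2\le\nu<2$, then every entropy below $(4\nu-3)/(2\nu+1)$ can be certified, and no battery can certify an entropy above it.

A practical battery should contain the test $T_0$. It needs no tabulated null distribution, and its exponent is optimal for $h\le1/2$. Under the noisy XOR conjecture, it is also optimal among fast tests for every $h$. For example, at $h=0.9$ the standard bound for dictionary codes has exponent $10$, the test $T_0$ achieves $5$, and the optimum over all tests is $39/22$.

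The exact exponent for $1/2<h<3/4$ remains open.

\section{Appendix}

\subsection{Proof of Lemma 2}

Let $y_i$ be the starting state of frame $i$ and $k_i$ its key, if it has one. Let $V_i$ be the set of keys seen before frame $i$, and let $p_y(k)$ be the probability of the key $k$ from the state $y$. With probability at least $1-1/W$, no frame has a key with $p_{y_i}(k_i)<1/(mMW)$. The remaining probabilities fall into $O(s)$ ranges $(\theta/2,\theta]$. For each range put
$$\mathcal K(y)=\{k:\theta/2<p_y(k)\le\theta\},\qquad Z_i=\mathcal K(y_i)\setminus V_i .$$
Note that $|\mathcal K(y)|\le2/\theta$. Apply (\ref{conc}) with $z=3s$ to the three sequences of events
$$k_i\in Z_i,\qquad k_i\in Z_i\cap\mathcal K(y),\qquad k_i\in V_i\cap\mathcal K(y_i),$$
for all $\theta$ and $y$. The total probability of failure is $O(1/W)$.

If $R$ frames repeat an earlier key, there are at least $R/2$ disjoint pairs with equal keys. So it suffices to count repeats, and we may assume that at least $m/(2s^C)$ frames have new keys. Then for some $\theta$ the event $k_i\in Z_i$ occurs $m/s^{O(1)}$ times. Put $d(k)=|\{i:k\in Z_i\}|$ and $\Sigma=\theta\sum_kd(k)$. Clearly $\Sigma\le2m$, and the first sequence gives $\Sigma\ge m/s^{O(1)}$.

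Each event of the second sequence adds a new element of $\mathcal K(y)$ to the keys seen. Hence for all $i$ and $y$,
$$|V_i\cap\mathcal K(y)|\ge\frac\theta4\sum_{j<i}|Z_j\cap\mathcal K(y)|-3s .$$
Take $y=y_i$, use $Z_i\subset\mathcal K(y_i)$ and sum over $i$:
\begin{equation}\label{haz}
\sum_i|V_i\cap\mathcal K(y_i)|\ge\frac\theta4\sum_k\binom{d(k)}2-3sm\ge\frac\theta8\sum_kd(k)^2-4sm .
\end{equation}
At most $\min\{M,2S/\theta\}$ keys have $d(k)>0$. By the Cauchy--Schwarz inequality,
$$\theta\sum_kd(k)^2\ge\max\Big\{\frac{\Sigma^2}{\theta M},\frac{\Sigma^2}{2S}\Big\}.$$
Since $m\ge SW^{\varepsilon}$, the second bound makes the term $4sm$ negligible. The first then shows that (\ref{haz}) is at least $\Sigma^2/(16\theta M)$. By the third sequence, the number of repeats is at least $\Sigma^2/(64M)-3s\ge m^2/(Ms^{O(1)})$. \hfill$\square$

\subsection{Proof of Lemma 3}

We turn the masses into weighted intervals that cover a line segment, and then bound their total weight by integrating (A) against a suitable measure.

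{\it The covering.} Let the masses lie at $t_1<t_2<\cdots$, and put $\Phi(t)=t-\sum_{t_j\le t}b_j$. We may assume $\Phi(L)>1$. For $x\in\Omega=[0,\Phi(L)-1)$ define
$$t^+(x)=\inf\{t:\Phi(t)>x+1\},\qquad t^-(x)=\sup\{t<t^+(x):\Phi(t)\le x\}.$$
Both are nondecreasing in $x$. Since $\Phi$ jumps only downwards, the interval $I_x=(t^-(x),t^+(x))$ has $r(I_x)=1$. If $x<x'$ and $I_x$ meets $I_{x'}$, then $r(I_x\cup I_{x'})=1+x'-x$.

Let $X_j=\{x\in\Omega:t_j\in I_x\}$, which is an interval. For $x\in X_j$ we have $x<\Phi(t_j)$ and $\Phi(t_j)+b_j\le x+1$. So a nonempty $X_j$ has $b_j<1$ and $|X_j|\le1-b_j$. By (A) and (B),
$$\sum_jb_j\ge\int_\Omega\sum_{j:\,x\in X_j}\Big(b_j+\frac{b_j^2}{1-b_j}\Big)dx\ge\Big(1+2a+\frac{a^2}{c}\Big)|\Omega| .$$
This gives one of the two terms of $\kappa(a)$. From now on we measure subsets of $\Omega$ in units of $c$. It remains to prove that
\begin{equation}\label{goal}
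2\sum_jb_j\ge(1+4a)|\Omega| .
\end{equation}

By (B), the $X_j$ with $b_j\ge a$ cover $\Omega$. Take a minimal subcover $B_i=X_{j_i}$, where $j_1<j_2<\cdots$. Let $E_i$ be the set of points that lie in $B_i$ and in no other member of the subcover. Let $G_i$ be the set of indices strictly between $j_i$ and $j_{i+1}$, with the obvious meaning at the two ends. Minimality and the monotonicity of $t^\pm$ give the following facts.
\begin{itemize}
\item Each $E_i$ is a nonempty interval, and only consecutive $B_i$ intersect.
\item For $j\in G_i$, the set $X_j$ contains $B_i\cap B_{i+1}$. It meets $E_i$ in a final part and $E_{i+1}$ in an initial part, either of which may be empty, and it meets no other $E_{i'}$.
\end{itemize}
Write
$$b_{j_i}=a+c\eta_i,\qquad e_i=|E_i|,\qquad \ell_i=(|B_i|+e_i)/2,\qquad\sigma_i=1-\ell_i .$$
Then $\sum_i\ell_i=|\Omega|$. From $|B_i|\le1-\eta_i$ we get
\begin{equation}\label{ei}
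0\le\eta_i\le\sigma_i,\qquad 1-e_i+\eta_i\le2\sigma_i .
\end{equation}

We shall choose a probability measure $\lambda_i$ on each $E_i$. Their sum $\lambda$ has $\lambda(B_i)=1$ and $\lambda(X_j)\le2$. Integrating (A) against $\lambda$ and using $1+4a\ge5a$ gives
\begin{equation}\label{dual}
2\sum_jb_j-(1+4a)|\Omega|\ge\sum_i(5a\sigma_i+c\eta_i-a)+\sum_{j\in\bigcup G_i}b_j\big(2-\lambda(X_j)\big).
\end{equation}
Call $i$ \emph{long} if $\sigma_i<1/5$, and \emph{short} otherwise. Only long indices can give negative terms in the first sum, and the second sum must pay for them.

A \emph{partner} of a long $i$ is a $j\in G_{i-1}\cup G_i$ with $b_j\ge a-c\eta_i$. It satisfies $|X_j|\le1+\eta_i$. Each long $i$ will assign to its partners shares $w_{ij}\ge0$ with sum $1$; all other $w_{ij}$ are $0$. The \emph{load} of $i$ on $j$ is $\lambda_i(X_j)+w_{ij}$.

{\it Long indices.} Here $e_i>3/5$; identify $E_i$ with an interval with ends $0$ and $e_i$. Let $f$ and $f'$ be the greatest lengths of the initial and final parts covered by a partner in $G_{i-1}$ and in $G_i$ respectively, or $0$ if there is none. Then
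$$f+f'\ge e_i-1/2 .$$
Otherwise two points $x,x'\in E_i$ at distance $1/2$ would be covered by no partner, and $I_x\cup I_{x'}$ would violate (C).

By symmetry assume $f\ge f'$. Call a partner attaining $f$ the \emph{main} partner of $i$. If $f\ge e_i-\frac12$, let $\lambda_i$ be uniform on $(e_i-\frac12,e_i)$ and give the main partner share $1$.

If $f<e_i-\frac12$, let $\lambda_i$ be uniform on $(f,f+\frac12)$. Give the main partner the share $2f+2(1-e_i)<1$, and give the remainder to a partner attaining $f'>0$. The load on the latter is at most
$$(2e_i-1-2f)+2\big(f+\tfrac12-e_i+f'\big)=2f'\le2f<1 .$$
In both cases the load of $i$ on its main partner $j$ is $2|X_j\cap E_i|+2(1-e_i)$. Its load on any other $j\in G_{i-1}\cup G_i$ is at most $\min\{1,2|X_j\cap E_i|\}$.

{\it Short indices.} Let $\lambda_i$ be uniform on $E_i$, or a point mass if $e_i=0$. Put $o_i^\pm=|B_i\cap B_{i\pm1}|$ and $\zeta_i^\pm=(1-2e_i-2o_i^\pm)^+$. For $j\in G_{i-1}$ the set $X_j$ contains $B_{i-1}\cap B_i$, so the load of $i$ on $j$ is at most
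$$\min\{1,\ 2|X_j\cap B_i|+\zeta_i^-\}.$$
The same holds with $\zeta_i^+$ for $j\in G_i$. Since $2\ell_i=2e_i+o_i^-+o_i^+$, $e_i\ge2\ell_i-1$ and $\ell_i\le4/5$,
\begin{equation}\label{zeta}
\zeta_i^-+\zeta_i^+\le\max\{0,\,1-2e_i,\,2-4\ell_i\}\le4-5\ell_i=5\sigma_i-1 .
\end{equation}

{\it Summation.} For $j\in\bigcup G_i$ let $v_j=(\lambda(X_j)+\sum_iw_{ij}-2)^+$. At most two indices load $j$. So $v_j>0$ only if one of the two loads exceeds $1$, and then $j$ is the main partner of a long index $i$.

The parts of $X_j$ that appear in the two load bounds are disjoint, and $2|X_j|\le2+2\eta_i$. Thus $v_j$ is at most $2\eta_i$ plus the additive terms $2(1-e)$ or $\zeta$ of the two bounds. Each long index has one main partner, so each of these terms is used at most once. By (\ref{ei}) and (\ref{zeta}),
\begin{equation}\label{over}
\sum_jv_j\le\sum_{i\text{ long}}4\sigma_i+\sum_{i\text{ short}}(5\sigma_i-1).
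\end{equation}
Also $b_j(2-\lambda(X_j))\ge\min\{a,b_j\}\sum_iw_{ij}-av_j$. So the second sum in (\ref{dual}) is at least $\sum_{i\text{ long}}(a-c\eta_i)-a\sum_jv_j$. The right side of (\ref{dual}) is therefore at least
$$a\Big(\sum_{i\text{ long}}5\sigma_i+\sum_{i\text{ short}}(5\sigma_i-1)-\sum_jv_j\Big),$$
which is nonnegative by (\ref{over}). This proves (\ref{goal}). \hfill$\square$

\end{document}
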